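# The Limits of Debiasing in Single-Market Demand Estimation with High-Dimensional Demographics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When consumer demographics are numerous, tastes are fitted by machine learning and the demand estimates are then debiased. I determine how much of the first-stage error $\varepsilon$ can be removed in a logit market with $J$ products, $K$ characteristics, unrestricted mean utilities, and Gaussian random coefficients with covariance $\Sigma$. Let $k$ be the smallest integer with $\binom{K+k}{K}>J$, so that $k=J$ when $K=1$. The results hold for fixed $J$ and $K$ with $k\ge3$, almost every set of product characteristics, parameters in a small neighborhood, and error measured in $L^k$. Fitted tastes must be bounded and satisfy rank conditions, which are automatic if $K=1$ and the fitted tastes have a density.

Near any $\Sigma\neq0$, the minimax rate for demand and its derivatives in the mean utilities is $n^{-1/2}+\varepsilon^k$, although the rate for $\Sigma$ is only $n^{-1/2}+\varepsilon^2$. Root-$n$ inference on substitution patterns is therefore possible when $\varepsilon=o(n^{-1/(2k)})$. Near $\Sigma=0$, both rates are $n^{-1/2}+\varepsilon$, so no debiasing method improves on the plug-in rate, and variances of order $\varepsilon$ can be undetectable. The lower bounds use worst-case demographics. They hold in sparse linear models of sufficiently high dimension.

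**Keywords:** high dimensions, demand estimation, higher-order orthogonality, minimax rates, boundary

## 1 Introduction

The random-coefficient logit (RC-Logit) model is the standard tool for measuring substitution between differentiated products (Berry et al., 1995, 2004). With individual-level data, the utility of consumer $i$ from product $j$ is

$$U_{ij}=\delta_j+x_j'\beta_i+\zeta_{ij},\qquad \beta_i=\mu(L_i)+\Sigma^{1/2}\nu_i. \tag{1.1}$$

Here $L_i$ is a vector of demographics, $\nu_i$ is standard normal, and the $\zeta_{ij}$ are Type I extreme value, all mutually independent. The mean utility $\delta_j$ contains price and unobserved quality, so it is left unrestricted.

Li (n.d.) studies this model when $\mu(L)=\Pi L$ and $L$ is high-dimensional. That paper finds in simulations that the estimated variance of the random coefficients falls to zero as demographics are added, and that estimated elasticities deteriorate. Its debiased estimator needs a first-stage error of $o(n^{-1/4})$, and its conditions become more demanding as the number of products grows. Two questions remain. Are random coefficients hard to detect for every method? And must substitution patterns, which are the reason for including them, be equally hard to estimate?

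I answer both questions for a single market with $J$ products and $K$ characteristics. Define

$$k:=\min\Big\{q:\binom{K+q}{K}\ge J+1\Big\}. \tag{1.2}$$

With twenty products, $k=20,5,4,3$ for $K=1,2,3,4$. Suppose that $k\geq3$, the characteristics are generic, and a first stage estimates $\mu$ with $L^k$-error $\varepsilon$. Under the support and rank conditions of Section 2, the local minimax rates from $n$ consumers are as follows.

| Neighborhood of | Demand and elasticities (given the price coefficient) | Covariance $\Sigma$ |
|---|---|---|
| any $\Sigma\ne0$, singular or not | $n^{-1/2}+\varepsilon^{k}$ | $n^{-1/2}+\varepsilon^{2}$ |
| $\Sigma=0$ | $n^{-1/2}+\varepsilon$ | $n^{-1/2}+\varepsilon$ |

The first contribution is an identification theorem. Some linear combinations of the choice indicators are insensitive to the first-stage error through order $k-1$. I show that, for generic characteristics, these combinations locally identify the mean utilities whenever $\Sigma\ne0$, and that their information matrix is singular when $\Sigma=0$. The proof expands the choice probabilities in a series whose coefficients grow like $e^{\gamma N^2}$. This growth rules out the cancellations that occur in the plain logit.

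The second contribution is an estimator that attains the first row of the table. It is asymptotically normal even when some, but not all, variances are zero. Consider a linear model with $\mathbf s$ relevant demographics out of $d$. Under a moment-equivalence condition on the demographics, the estimator gives root-$n$ inference on demand when $\mathbf s\log(dn)=o(n^{1-1/k})$. The usual requirement is $\mathbf s\log d=o(n^{1/2})$.

The third contribution is a matching lower bound for all four entries. These bounds hold for bounded demographics and an $\mathbf s$-sparse linear $\mu$, provided $\mathbf s\ge 2K+1$, $d\ge \mathbf s^4$ is large, and $\varepsilon^2\le \mathbf s\log d/n$. In particular, a random coefficient with standard deviation of order $(\mathbf s\log d/n)^{1/4}$ can be invisible to every test.

**Related literature** The $n^{-1/4}$ condition comes from first-order debiasing (Chernozhukov et al., 2018). Balakrishnan et al. (2023) introduce minimax analysis with a black-box first stage, which is the framework used here. Jin and Syrgkanis (2025) show that a second-order remainder is unavoidable for a broad class of functionals. Related barriers in sparse linear regression are due to Cai and Guo (2017) and Verzelen and Gassiat (2018). In the partially linear model, independent non-Gaussian treatment noise permits higher-order rates, and Gaussian noise does not (Mackey et al., 2018; Jin et al., 2025).

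The closest work is Bonhomme et al. (2024, 2026). Extending the projected scores of Waterman and Lindsay (1996), they construct higher-order orthogonal moments in likelihood models, and they note that discrete outcomes limit the construction. My moments are projections of the same kind. A projected moment may carry no information, an issue studied by Argañaraz and Escanciano (2023). What is new here is the proof that information survives in the RC-Logit model up to the order (1.2), the proof that no estimator does better, and the failure of all debiasing at $\Sigma=0$. Berry and Haile (2024) study identification from micro data when the conditional choice probabilities are known.

Several tools are borrowed. Expansions in the moments of a small error go back to Chesher (1991), and small-variance expansions of mixed logit demand appear in Salanié and Wolak (2019). The Newton step at the boundary follows Ketz (2018). The lower bounds use moment matching (Lepski et al., 1999), random codebooks (Wyner, 1975), and the tilting behind the Dutch identity of Holland (1990).

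**Structure of the paper** Section 2 presents the model and the identification theorem. Section 3 gives the estimator, Section 4 the lower bounds, and Section 5 concludes. Proofs are in Appendices A and B.

**Notations** $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$-norm of a random vector. For a multi-index $a\in\mathbb N^K$, I write $|a|=\sum_l a_l$ and use $a!$, $u^a$ and $\partial^a$ as usual. The operator $\partial^a$ acts on the taste argument. The distinct entries of $\Sigma$ are denoted $\Sigma_a$ with $|a|=2$, and they serve as its coordinates. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed objects in the assumptions, but not on $n$, $\varepsilon$, $\mathbf s$ or $d$.

## 2 RC-Logit Model with a Black-Box First Stage

### 2.1 Setup

Alternatives are $j=0,\dots,J$, with $x_0=0$ and $\delta_0=0$. Let $X$ be the matrix with rows $x_j'\in\mathbb R^K$. Adding a constant to $\mu$ is equivalent to shifting $\delta$ along the columns of $X$, so I normalize

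$$\delta\in\mathbb D:=\{\delta\in\mathbb R^{J+1}:\delta_0=0,\ X'\delta=0\}.$$

Let $\theta:=(\delta,\Sigma)$, let $\psi$ be the soft-max function on $\mathbb R^{J+1}$, and define

$$s(u;\theta):=\mathbb E_\nu\,\psi\big(\delta+X(u+\Sigma^{1/2}\nu)\big),\qquad M_j(u;\theta):=\mathbb E_\nu\,\psi_j^2\big(\delta+X(u+\Sigma^{1/2}\nu)\big).$$

The data $(L_i,Y_i)_{i=1}^n$ are i.i.d., where $Y_i$ is the vector of choice indicators and $\mathbb E[Y\mid L]=s(\mu(L);\theta)$.

The target is the demand system

$$\mathcal D(v):=\mathbb E\,s(\mu(L);\delta+v,\Sigma),\qquad v\in\{0\}\times[-1,1]^J,$$

with the norm $\|\mathcal D\|:=\sup_v(|\mathcal D(v)|+|\nabla_v\mathcal D(v)|)$. The own semi-elasticity of product $j$ is

$$\mathcal E_j:=\frac{\partial\log\mathcal D_j}{\partial v_j}(0)=1-\frac{\mathbb E\,M_j(\mu(L);\theta)}{\mathbb E\,s_j(\mu(L);\theta)}. \tag{2.1}$$

If $\delta_j$ contains $-\alpha p_j$, the own-price elasticity is $-\alpha p_j\mathcal E_j$. Diversion ratios are ratios of entries of $\nabla_v\mathcal D(0)$ and do not involve $\alpha$. Estimating $\alpha$ requires instruments and is not considered here.

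The researcher has a first-stage estimate $\hat\mu$ from an independent sample, which I treat as a fixed function. Write $Z:=\hat\mu(L)$ for the fitted taste and $e:=\mu(L)-Z$ for its error.

**Assumption 1 (Products).** *$J\ge(K+1)(K+2)/2$, which means $k\ge3$. The $JK$ entries of $x_1,\dots,x_J$ satisfy no nontrivial polynomial equation with integer coefficients.*

The second condition holds for Lebesgue-almost every set of characteristics. It excludes binary characteristics.

### 2.2 Identification

Let $m:=\binom{K+k-1}{K}$, so that $m\le J$. Let $S(z;\theta)$ be the $(J+1)\times m$ matrix with columns $\partial^as(z;\theta)/a!$ for $|a|<k$. Let $G(z;\theta)$ be the derivative of $s$ in $\delta\in\mathbb D$. I call $z$ *regular* if $S(z;\theta)$ has rank $m$ and the vectors $\partial^as(z;\theta)$ with $|a|\le k$ span $\mathbb R^{J+1}$. At a regular point, set

$$S^+:=(S'S)^{-1}S',\qquad R:=I-SS^+.$$

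By Taylor's theorem, $R(Z;\theta)s(Z+e;\theta)=O(|e|^k)$. The residual $RY$ is thus nearly free of the first-stage error. It is informative about $\delta$ only if $R$ does not also annihilate $G$.

**Theorem 1 (Identification).** *Under Assumption 1, the following hold for every $\delta$ and every $\Sigma\succeq0$.*

1. *The regular points form an open set whose complement has Lebesgue measure zero. If $K=1$ or $\Sigma=0$, every point is regular.*
2. *If $\Sigma\ne0$ and $\Delta\in\mathbb D\setminus\{0\}$, then $R(z;\theta)G(z;\theta)\Delta\ne0$ for almost every $z$.*
3. *If $\Sigma=0$, some $\Delta\in\mathbb D\setminus\{0\}$ has $RG\Delta=0$ for all $z$. However, the derivative of $s(z;\theta)$ in any nonzero direction of $\theta$ is nonzero for almost every $z$.*
4. *For each $j$ and almost every $z$, the derivatives of $(s',M_j)'$ in $z$ of orders $0,\dots,k$, together with its first derivatives in $\delta\in\mathbb D$, span $\mathbb R^{J+2}$.*

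Part 2 is the basis of the upper bound, and it has no exceptional values of $\delta$ or of $\Sigma\neq0$. Part 4 is used in the lower bound to move an elasticity without moving any choice probability.

Now fix a reference value $\theta^\circ=(\delta^\circ,\Sigma^\circ)$ and let $\Theta_r:=\{\theta:\delta\in\mathbb D,\ \Sigma\succeq0,\ |\theta-\theta^\circ|\le r\}$.

**Assumption 2 (Localization).** *The true parameter $\theta_0$ lies in $\Theta_r$, where $r>0$ is a sufficiently small constant. $Z$ takes values in a compact box $\mathcal Z$ with nonempty interior, all of whose points are regular at $\theta^\circ$.*

For a distribution $\pi$ on $\mathcal Z$, define, at $\theta^\circ$,

$$\mathcal I(\pi):=\int G'RG\,d\pi\quad\text{if }\Sigma^\circ\ne0,\qquad \mathcal I(\pi):=\int(\partial_\theta s)'(\partial_\theta s)\,d\pi\quad\text{if }\Sigma^\circ=0.$$

**Assumption 3 (Informative Demographics).** *For a constant $\kappa>0$, the law of $Z$ belongs to $\mathcal Q:=\{\pi:\lambda_{\min}(\mathcal I(\pi))>\kappa\}$, and this set is nonempty.*

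By Theorem 1, every law with a nonzero absolutely continuous part satisfies Assumption 3 for some $\kappa$. When $K=1$, any compact interval can serve as $\mathcal Z$. How small $r$ must be depends only on $X$, $\theta^\circ$, $\mathcal Z$ and $\kappa$. The analysis is local: $\theta^\circ$ plays the role of a preliminary estimate, and I do not address global identification.

**Assumption 4 (First Stage).** $\|e\|_k\le\varepsilon$.

With bounded covariates, an $l_1$-bound on $\hat\Pi-\Pi$, as in Assumption 7 of Li (n.d.), implies this condition. Let $\mathcal P(\varepsilon)$ be the set of data-generating processes satisfying Assumptions 2–4. It does not restrict the dimension of $L$, the form of $\mu$, or the dependence between $e$ and $Z$.

## 3 Higher-Order Debiased Estimation

### 3.1 Estimator and Limiting Distribution

The vector $S^+Y$ estimates the moments of the taste that the first stage missed. These moments do not change with prices, so they can be carried over to any counterfactual.

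---

**Algorithm 1** Debiased Demand Estimation when $\Sigma^\circ\neq0$

1. Form $A(z;\theta)$ by stacking $G'R$ on the rows of $S^+$ indexed by $|a|=2$.
2. Let $\hat g(\theta):=n^{-1}\sum_iA(Z_i;\theta)Y_i$, and let $\hat\theta$ minimize $|\hat g(\theta)|$ over $\Theta_{2r}$.
3. With $T(z;\theta,v):=S(z;\delta+v,\Sigma)S^+(z;\theta)$, report $\hat{\mathcal D}(v):=n^{-1}\sum_iT(Z_i;\hat\theta,v)Y_i$.

---

When $\Sigma^\circ=0$, I use a plug-in estimator instead. It minimizes the norm of $n^{-1}\sum_i\partial_\theta s(Z_i;\theta^\circ)'(Y_i-s(Z_i;\theta))$ over $\Theta_{2r}$ and reports $n^{-1}\sum_is(Z_i;\hat\delta+v,\hat\Sigma)$.

**Theorem 2 (Upper Bounds).** *Under Assumptions 1–4, there are $C,\varepsilon_0>0$ such that the following hold for all $n$, all $\varepsilon\le\varepsilon_0$, and all processes in $\mathcal P(\varepsilon)$.*

1. *If $\Sigma^\circ\ne0$, let $\theta^*:=(\delta_0,\Sigma_0+\mathbb E[ee'])$. Then*
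$$\mathbb E\|\hat{\mathcal D}-\mathcal D\|+\mathbb E|\hat\theta-\theta^*|\le C(n^{-1/2}+\varepsilon^k),\qquad \mathbb E|\hat\Sigma-\Sigma_0|\le C(n^{-1/2}+\varepsilon^2).$$
2. *If $\Sigma^\circ=0$, the plug-in estimator satisfies $\mathbb E\|\hat{\mathcal D}-\mathcal D\|+\mathbb E|\hat\theta-\theta_0|\le C(n^{-1/2}+\varepsilon)$.*

Here and below, $(\delta_0,\Sigma_0)$ denotes the true value $\theta_0$. The estimator $\hat\Sigma$ counts the first-stage error as unobserved heterogeneity. This biases $\hat\Sigma$ by $\mathbb E[ee']$, but demand does not depend on how tastes are divided between the two sources.

For inference, let $\Psi$ be a fixed linear combination of finitely many entries of $\mathcal D(v)$ and $\nabla_v\mathcal D(v)$. Algorithm 1 estimates it by $\hat h(\hat\theta)$, where $\hat h(\theta):=n^{-1}\sum_ih(Z_i;\theta)'Y_i$ and $h'$ is the same combination of rows of $T$ and $\nabla_vT$. If the constraint $\Sigma\succeq0$ binds, $\hat g(\hat\theta)$ need not vanish, so I add one Newton step:

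$$\tilde\Psi:=\frac1n\sum_i\hat\varphi_i,\qquad \hat\varphi_i:=\big(h(Z_i;\hat\theta)-A(Z_i;\hat\theta)'\hat\omega\big)'Y_i,\qquad \hat\omega':=\partial_\theta\hat h(\hat\theta)\,[\partial_\theta\hat g(\hat\theta)]^{-1}.$$

Define $\omega$ and $\varphi_i$ in the same way, with $\theta^*$ in place of $\hat\theta$ and expectations in place of sample means. Let $\hat\sigma^2$ be the sample variance of the $\hat\varphi_i$.

**Theorem 3 (Limiting Distribution).** *Suppose that Assumptions 1–4 hold, $\Sigma^\circ\ne0$, and $\varepsilon=o(n^{-1/(2k)})$. Along any sequence of processes in $\mathcal P(\varepsilon)$ with $\operatorname{Var}(\varphi_i)$ bounded away from zero,*

$$\sqrt n(\tilde\Psi-\Psi)/\hat\sigma\to_dN(0,1).$$

The theorem allows $\Sigma_0$ to be singular. Elasticities and diversion ratios follow by the delta method.

### 3.2 Sparse Linear Tastes

In the sparse linear model, the first-stage bound can be derived from primitive conditions.

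**Assumption 5 (Sparsity).** *For a constant $C_L$:*

1. *$\mu(L)=\Pi L$ with $L\in\mathbb R^d$, and $\Pi$ has at most $\mathbf s$ nonzero columns. All entries of $L$ and $\Pi$ are bounded by $C_L$.*
2. *$\theta_0\in\Theta_r$, with $r$ and $\mathcal Z$ as in Assumption 2. The law of $\mu(L)$ is in $\mathcal Q$, and $\mu(L)$ stays at distance at least $1/C_L$ from the boundary of $\mathcal Z$.*
3. *$\|b'L\|_k\le C_L\|b'L\|_2$ for every $b$ with at most $2\mathbf s$ nonzero entries.*

**Corollary 1.** *Suppose that Assumptions 1 and 5 hold, $\Sigma^\circ\ne0$, and $\mathbf s\log(dn)=o(n)$. Fit $\hat\mu$ on half of the sample by the best-subset least squares estimator of Appendix A.4, and apply Algorithm 1 to the other half. Then, uniformly over this class,*

$$\|\hat{\mathcal D}-\mathcal D\|=O_P\Big(n^{-1/2}+\big(\mathbf s\log(dn)/n\big)^{k/2}\Big).$$

*If $\mathbf s\log(dn)=o(n^{1-1/k})$, Theorem 3 applies to the second half conditionally on the first, with probability tending to one.*

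Best-subset selection is used for convenience in the proof. Any first stage satisfying Assumptions 2–4 at the same rate can replace it.

## 4 Lower Bounds and Undetectable Random Coefficients

Let $\mathcal P_{\mathbf s,d}(\varepsilon)$ be the subset of $\mathcal P(\varepsilon)$ with the following properties:

- $L\in\mathbb R^d$ has entries bounded by a sufficiently large constant, and its first coordinates are $(1,Z')$;
- $\mu(L)=\Pi L$, with at most $\mathbf s$ nonzero columns;
- $|e|\le\varepsilon$ almost surely.

**Theorem 4 (Lower Bounds).** *Under Assumptions 1–3, there are $c,c',\varepsilon_0,d_0>0$ with the following property. Suppose that*

$$\mathbf s\ge2K+1,\qquad d\ge\max(\mathbf s^4,d_0),\qquad 0<\varepsilon\le\min\big(\varepsilon_0,\sqrt{\mathbf s\log d/n}\big).$$

*Fix a product $j$ and any estimators $\check{\mathcal E}_j$ and $\check\Sigma$. Each inequality below holds with probability at least $1/4$ under some process in $\mathcal P_{\mathbf s,d}(\varepsilon)$.*

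1. *If $\Sigma^\circ\ne0$: $\ |\check{\mathcal E}_j-\mathcal E_j|\ge c(n^{-1/2}+\varepsilon^k)$, and $|\check\Sigma-\Sigma_0|\ge c(n^{-1/2}+\varepsilon^2)$.*
2. *If $\Sigma^\circ=0$: $\ |\check{\mathcal E}_j-\mathcal E_j|\ge c(n^{-1/2}+\varepsilon)$, and $|\check\Sigma-\Sigma_0|\ge c(n^{-1/2}+\varepsilon)$.*

*Moreover, if $\Sigma^\circ=0$, the class contains a process with $\Sigma_0=c'\varepsilon I$ against which the power of any test of $\Sigma_0=0$ exceeds its size by at most $2d^{-1/16}$.*

Market shares are bounded away from zero, so the bounds for $\mathcal E_j$ also apply to $\mathcal D$. Theorems 2 and 4 together give the table in Section 1. When the dimension is unrestricted, $d$ can be chosen large enough to cover every $\varepsilon\le\varepsilon_0$.

**Corollary 2.** *In the setting of Corollary 1, let $\mathbf s\ge2K+1$ be fixed, $d\to\infty$, and $C_L$ be large enough. Then no estimator of $\mathcal E_j$ has a faster uniform rate than the one stated there.*

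The second part of Theorem 4 may be surprising. An omitted taste of size $\varepsilon$ has variance $\varepsilon^2$, yet it imitates a random coefficient with variance of order $\varepsilon$. The reason is the identity

$$s_j(z;\delta,\tau I)=\exp\big(\delta_j+x_j'z+\tau|x_j|^2/2\big)\,s_0(z+\tau x_j;\delta,\tau I), \tag{4.1}$$

which follows by completing the square in the Gaussian density. The term $\tau|x_j|^2/2$ is absorbed by the unrestricted mean utility. The last factor depends on $x_j$ only through $\tau x_j$, and an omitted taste of size $O(\tau)$ can reproduce it.

## 5 Conclusion

In a single market with generic characteristics, the local cost of high-dimensional demographics depends on the target and on whether random coefficients are present. When they are present, a larger product set permits a higher order of debiasing for demand, although it does not improve the rate for $\Sigma$. Near the plain logit, no debiasing is possible in the worst case.

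The constants are not uniform in $J$ or as $\Sigma^\circ\to0$, and high-order projections may have large variance in finite samples. The lower bounds concern worst-case demographics, and they leave open what variation across markets can add. I also do not show that the rate in Corollary 1 is optimal under Assumption 5 when $\mathbf s$ grows.

## References

Argañaraz, F., and J. C. Escanciano 2023. "When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance." arXiv:2303.11418.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman 2023. "The Fundamental Limits of Structure-Agnostic Functional Estimation." arXiv:2305.04116.

Berry, S., and P. Haile 2024. "Nonparametric Identification of Differentiated Products Demand Using Micro Data." *Econometrica* 92.

Berry, S., J. Levinsohn, and A. Pakes 1995. "Automobile Prices in Market Equilibrium." *Econometrica* 63.

——— 2004. "Differentiated Products Demand Systems from a Combination of Micro and Macro Data: The New Car Market." *Journal of Political Economy* 112.

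Bonhomme, S., K. Jochmans, and M. Weidner 2024. "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models." arXiv:2412.10304.

——— 2026. "Orthogonal Moments in Likelihood Models." arXiv:2609.31561.

Cai, T. T., and Z. Guo 2017. "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity." *Annals of Statistics* 45.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins 2018. "Double/Debiased Machine Learning for Treatment and Structural Parameters." *Econometrics Journal* 21.

Chesher, A. 1991. "The Effect of Measurement Error." *Biometrika* 78.

Holland, P. W. 1990. "The Dutch Identity: A New Tool for the Study of Item Response Models." *Psychometrika* 55.

Jin, J., L. Mackey, and V. Syrgkanis 2025. "It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation." arXiv:2507.02275.

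Jin, J., and V. Syrgkanis 2025. "Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation." arXiv:2512.17341.

Ketz, P. 2018. "Subvector Inference When the True Parameter Vector May Be Near or at the Boundary." *Journal of Econometrics* 207.

Lepski, O., A. Nemirovski, and V. Spokoiny 1999. "On Estimation of the $L_r$ Norm of a Regression Function." *Probability Theory and Related Fields* 113.

Li, T. n.d. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

Mackey, L., V. Syrgkanis, and I. Zadik 2018. "Orthogonal Machine Learning: Power and Limitations." *International Conference on Machine Learning*.

Salanié, B., and F. A. Wolak 2019. "Fast, 'Robust', and Approximately Correct: Estimating Mixed Demand Systems." NBER working paper.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

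Verzelen, N., and E. Gassiat 2018. "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios." *Bernoulli* 24.

Waterman, R. P., and B. G. Lindsay 1996. "Projected Score Methods for Approximating Conditional Scores." *Biometrika* 83.

Wyner, A. D. 1975. "The Common Information of Two Dependent Random Variables." *IEEE Transactions on Information Theory* 21.

## A Proof of Main Results

Lemmas 1–4 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

The function $u\mapsto\psi(\delta+Xu)$ is bounded and holomorphic on $\{u\in\mathbb C^K:\max_j|x_j'\operatorname{Im}u|<\pi/4\}$. Hence $s$, $M_j$ and their derivatives are real-analytic in $z$. Any minor built from them either vanishes identically or vanishes only on a closed null set.

**Step 1: the cases $\Sigma=0$ and $K=1$.** Let $\Sigma=0$ and $\bar x(z):=X's(z)$. Then $\nabla s_j=s_j(x_j-\bar x)$. By induction, $\partial^as_j/s_j$ equals $x_j^a$ plus a polynomial of lower degree in $x_j$, with coefficients that do not depend on $j$. The derivatives of order at most $q$ therefore span $\{(s_jP(x_j))_j:\deg P\le q\}$. By Lemma 1(1), every point is regular.

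Since $(G\Delta)_j=s_j(\Delta_j-s'\Delta)$ and $k\geq 3$, the projection $\Delta$ of $(|x_j|^2)_j$ on $\mathbb D$ satisfies $RG\Delta=0$. It is nonzero by Lemma 1(1).

Next suppose that the derivative of $s$ in a direction $(\Delta,V)$ vanishes at $z$. By Lemma 2, this says that $\Delta_j+\frac12(x_j-\bar x)'V(x_j-\bar x)$ does not depend on $j$. Subtracting its value at $j=0$ gives

$$\Delta_j+\tfrac12x_j'Vx_j=x_j'V\bar x(z)\quad\text{for all }j.$$

If this holds on a set of positive measure, then $V\bar x(z)$ is constant in $z$ by analyticity. The Jacobian of $\bar x$ is a positive definite covariance matrix, so $V=0$, and then $\Delta=0$. This proves part 3.

Now let $K=1$ and $\Sigma=\sigma^2>0$. Suppose that $b\ne0$ is orthogonal to $s(z)$ and its first $J$ derivatives. The function $F(u):=b'\psi(\delta+Xu)$ is a nonzero combination of $J+1$ distinct exponentials divided by a positive function, so it has at most $J$ real zeros. Differentiating the Gaussian density shows that $\mathbb E[F(z+\sigma\nu)P(\nu)]=0$ for every polynomial $P$ of degree at most $J$. Choosing $P$ to change sign exactly where $F(z+\sigma\,\cdot)$ does gives a contradiction. So every point is regular.

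**Step 2: an expansion at infinity.** Take as base product the one with the smallest first characteristic. After reversing the sign of that characteristic, one may equally take the largest. Subtract the base product's $x$, $\delta$ and $\Delta$ from those of all products, and relabel it $0$. This leaves choice probabilities unchanged and preserves Assumption 1. The first coordinates $x_{11},\dots,x_{J1}$ are now positive and linearly independent over $\mathbb Q$.

Let $z=(z_1,0,\dots,0)'$ with $z_1\to-\infty$. Put $y_j:=\exp(\delta_j+x_j'z)$ and $\bar y:=\sum_{l\ge1}y_l$. For every $N$,

$$\psi_j=y_j\sum_{i<N}(-\bar y)^i+y_j\frac{(-\bar y)^N}{1+\bar y}.$$

At every real argument, the remainder and each of its derivatives in $(z,\delta)$ are $O(y_j\bar y^N)$. This bound survives Gaussian averaging, because $y_j\bar y^N$ is a finite sum of exponentials of affine functions.

For $\mathbf n\in\mathbb N^J$, let $x_{\mathbf n}:=\sum_ln_lx_l$. Divide row $j$ by $y_j\exp(x_j'\Sigma x_j/2)$. Then $\partial^as_j$ has the asymptotic expansion

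$$\sum_{\mathbf n}(-1)^{|\mathbf n|}\frac{|\mathbf n|!}{\mathbf n!}\,y^{\mathbf n}\exp\Big(\tfrac12x_{\mathbf n}'\Sigma x_{\mathbf n}+x_{\mathbf n}'\Sigma x_j\Big)(x_j+x_{\mathbf n})^a, \tag{A.1}$$

with error $O(\bar y^N)$ after the terms with $|\mathbf n|<N$. The entry $(G\Delta)_j$ has the same expansion with $\Delta_j+\sum_ln_l\Delta_l$ in place of $(x_j+x_{\mathbf n})^a$.

The series need not converge. However, any minor has the asymptotic expansion obtained by taking the determinant formally. The monomials $y^{\mathbf n}$ decay at distinct exponential rates, and only finitely many rates lie below a given level. If the formal determinant is nonzero, its slowest-decaying term therefore dominates. Consequently, *if a minor vanishes identically, then so does its formal power series.*

**Step 3: parts 1 and 4.** The constant term of (A.1) is $x_j^a$. By Lemma 1(1), each rank condition in the definition of regularity has a minor with nonzero constant term. This completes part 1.

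For part 4, choose a base product other than $j$, and divide the row of $M_j$ by $y_j^2\exp(2x_j'\Sigma x_j)$. Since $\psi_j^2-y_j^2$ and its derivatives are $O(y_j^2\bar y)$, the normalized columns converge to

$$\big((x_l^a)_{l=0}^J,\ (2x_j)^a\big)\quad\text{and}\quad\big((\Delta_l)_{l=0}^J,\ 2\Delta_j\big).$$

Every direction $\Delta$ is available here. It differs from an element of $\mathbb D$ by an affine function of $x$, whose effect is a first derivative in $z$.

By Lemma 1(1), the columns with $|a|\le k$ have rank $J+1$ in their first $J+1$ coordinates. The column for $\Delta_l=x_{l1}^2$ minus the column for $a=(2,0,\dots,0)$ is $(0,\dots,0,-2x_{j1}^2)\ne0$. The limit matrix thus has rank $J+2$, which proves part 4. For later use, note that $M_j/s_j\to0$ along this ray.

**Step 4: part 2.** Suppose that $\Sigma\ne0$ and that $G\Delta$ lies in the column space of $S$ on a set of positive measure. Then all minors of order $m+1$ of $[S,G\Delta]$ vanish identically. Their constant terms show that $\Delta_j=P(x_j)$ for all $j$, for a polynomial $P$ of degree less than $k$.

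It suffices to prove $\deg P\le1$. The original $\Delta$ is then affine in $x$, and the only such element of $\mathbb D$ is zero.

Suppose instead that $P$ has degree $p\ge2$, with leading homogeneous part $P_p$. The forms of degree $p$ make up a space of dimension at most $m-K-1$. By Lemma 1(2), $P_p$ vanishes at no more than $m-K-2$ of $x_1,\dots,x_J$, and at most $K-1$ of these points lie in $\ker\Sigma$. Since $m\le J$, there is an $l$ with

$$P_p(x_l)\ne0,\qquad \gamma:=\tfrac12x_l'\Sigma x_l>0.$$

Let $\rho_j:=x_l'\Sigma x_j$. Take the minor with rows $0,\dots,m$, subtract the column $P(\partial)s$ from $G\Delta$, and keep only the pure powers of $y_l$ in the formal series. Up to the constant factors $1/a!$, row $j$ becomes

$$\sum_{i\ge0}(-y_l)^ie^{\gamma i^2+\rho_ji}\,\mathbf r_j(i),\qquad \mathbf r_j(i):=\Big(\big((x_j+ix_l)^a\big)_{|a|<k},\ Q_j(i)\Big),$$

where $Q_j(i):=\Delta_j+i\Delta_l-P(x_j+ix_l)$. Note that $Q_j(0)=0$. By multilinearity, the vanishing of the coefficient of $y_l^N$ means that

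$$\sum_{i_0+\dots+i_m=N}\exp\Big(\gamma\sum_ji_j^2+\sum_j\rho_ji_j\Big)\det\big[\mathbf r_j(i_j)\big]_{j=0}^m=0\qquad\text{for all }N. \tag{A.2}$$

Let $\bar\rho:=\max_{j\le m}\rho_j$ and $\mathcal J:=\{j\le m:\rho_j=\bar\rho\}$. The set $\mathcal J$ is a proper subset of $\{0,\dots,m\}$, because $\rho_0=0$, $\Sigma x_l\ne0$, and $x_1,\dots,x_K$ form a basis.

Consider first a term of (A.2) with $i_j=N$ for some $j$. Only row $j$ can have a nonzero last entry. The determinant is then $w_jQ_j(N)$, where $w_j$ is the cofactor formed from the other rows and does not depend on $N$.

Every other term has $\sum_ji_j^2\le N^2-2(N-1)$ and $\sum_j\rho_ji_j\le\bar\rho N$. The number of such terms and their determinants grow at most polynomially in $N$. Dividing (A.2) by $\exp(\gamma N^2+\bar\rho N)$ therefore gives

$$\sum_{j\in\mathcal J}w_jQ_j(N)\to0\qquad\text{as }N\to\infty.$$

The left side is a polynomial in $N$, so it is identically zero. Its coefficient on $N^p$ is $-P_p(x_l)\sum_{j\in\mathcal J}w_j$. Hence

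$$0=\sum_{j\in\mathcal J}w_j=\det\big[(x_j^a)_{|a|<k},\ 1\{j\in\mathcal J\}\big]_{j=0}^m,$$

which contradicts Lemma 1(3). ∎

### A.2 Proof of Theorem 2

Suppose first that $\Sigma^\circ\ne0$. For small $r$, the matrix $S$ has full column rank on $\mathcal Z\times\Theta_{2r}$. By Lemma 2, $A$ and $T$ have bounded derivatives of every order there. Let $g(\theta):=\mathbb E\hat g(\theta)$.

**Step 1: bias.** Let $\Omega:=\mathbb E[ee']$. Since $|\Omega|\le\varepsilon^2$, we have $\theta^*\in\Theta_{2r}$ for small $\varepsilon_0$. Lemma 2 gives

$$s(Z+e;\delta_0+v,\Sigma_0)=S(Z;\delta_0+v,\Sigma_0+\Omega)\,H+O(|e|^k+\varepsilon^k), \tag{A.3}$$

where $H:=(H_a(e,-\Omega))_{|a|<k}$ does not depend on $v$. Applying the lemma to $\nabla_v\psi$ gives the same expansion for the derivatives in $v$.

Now $RS=0$, $S^+S=I$, and $\mathbb EH_a=\mathbb E[e^a]-\Omega_a=0$ for $|a|=2$. Using (A.3) at $v=0$ and then at general $v$, we obtain

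$$g(\theta^*)=O(\varepsilon^k),\qquad \big\|\mathbb E[T(Z;\theta^*,\cdot)Y]-\mathcal D\big\|=O(\varepsilon^k). \tag{A.4}$$

**Step 2: Jacobian.** Since $s$ is the column of $S$ with $a=0$, we have $A(z;\theta)s(z;\theta)=0$ for all $\theta$. Differentiating gives $(\partial_\theta A)s=-A\,\partial_\theta s$. By Lemma 2, $\partial s/\partial\Sigma_a$ is the column of $S$ indexed by $a$. Hence, uniformly on $\Theta_{2r}$,

$$\partial_\theta g(\theta)=-\mathbb E[A\,\partial_\theta s](\theta^\circ)+O(r+\varepsilon)=-\begin{pmatrix}\mathcal I(\pi)&0\\ *&I\end{pmatrix}+O(r+\varepsilon), \tag{A.5}$$

where $\pi$ is the law of $Z$ and the starred block is bounded. By Assumption 3, the displayed matrix has a bounded inverse. As $\Theta_{2r}$ is convex, for small $r$ and $\varepsilon_0$ we get $|g(\theta)-g(\theta^*)|\ge c|\theta-\theta^*|$ on $\Theta_{2r}$.

**Step 3: sampling error.** Consider the functions $AY$, $TY$, $(\nabla_vT)Y$ and their first derivatives in $\theta$. Let $\xi$ be the largest deviation of their sample means from their expectations, over all $(\theta,v)$. These functions are uniformly bounded and uniformly Lipschitz in a parameter that ranges over a fixed compact set. The bracketing maximal inequality gives $\mathbb E\xi\le Cn^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

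By (A.4), $|\hat g(\hat\theta)|\le|\hat g(\theta^*)|\le C(\xi+\varepsilon^k)$. Step 2 then yields $|\hat\theta-\theta^*|\le C(\xi+\varepsilon^k)$. Because $T$ and $\nabla_vT$ are Lipschitz in $\theta$, (A.4) also gives $\|\hat{\mathcal D}-\mathcal D\|\le C(\xi+\varepsilon^k)$. Taking expectations and using $|\Omega|\le\varepsilon^2$ proves part 1.

**Step 4: the case $\Sigma^\circ=0$.** The expectation of the plug-in moment is $O(\varepsilon)$ at $\theta_0$, since $s$ is Lipschitz in the taste. Its Jacobian is $-\mathcal I(\pi)+O(r)$ on $\Theta_{2r}$. The argument of Step 3, applied to the plug-in summands, gives $\mathbb E|\hat\theta-\theta_0|\le C(n^{-1/2}+\varepsilon)$. The bound for demand follows because $s$ and $\nabla_vs$ are Lipschitz in $(u,\theta)$. ∎

### A.3 Proof of Theorem 3

By Appendix A.2, each of $\hat\theta-\theta^*$, $\hat g(\hat\theta)$ and $\hat\omega-\omega$ is $O_P(n^{-1/2})$, and $\omega$ is bounded. Thus $\tilde\Psi=F_n(\hat\theta)+O_P(n^{-1})$, where $F_n:=\hat h-\omega'\hat g$.

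By the definition of $\omega$, the gradient of $\mathbb EF_n$ vanishes at $\theta^*$. The gradient of $F_n$ is therefore $O_P(n^{-1/2})$ on the segment from $\theta^*$ to $\hat\theta$. This segment lies in $\Theta_{2r}$, and neither endpoint needs to be interior. By (A.4),

$$\tilde\Psi-\Psi=\frac1n\sum_i(\varphi_i-\mathbb E\varphi_i)+O_P(n^{-1}+\varepsilon^k).$$

The $\varphi_i$ are uniformly bounded, so the Lindeberg–Feller theorem applies. Finally, $\max_i|\hat\varphi_i-\varphi_i|=o_P(1)$, so $\hat\sigma^2-\operatorname{Var}(\varphi_i)=o_P(1)$. ∎

### A.4 Proof of Corollary 1

The candidate regression functions are $f(L)=s(\operatorname{proj}_{\mathcal Z}(\tilde\Pi L);\theta)$. Here $\theta$ ranges over a $1/n$-net of $\Theta_r$. The matrix $\tilde\Pi$ has at most $\mathbf s$ nonzero columns, with entries on a grid of mesh $1/(n\mathbf s)$ in $[-C_L,C_L]$. Let $(\hat\Pi,\tilde\theta)$ minimize $\sum_i|Y_i-f(L_i)|^2$ on the first half of the sample, and set $\hat\mu(L):=\operatorname{proj}_{\mathcal Z}(\hat\Pi L)$.

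**Step 1.** The logarithm of the number of candidates is $O(\mathbf s\log(dn))$, and one candidate is uniformly within $C/n$ of the true regression function $f_0$. The variable $|Y-f|^2-|Y-f_0|^2$ is bounded, has mean $\|f-f_0\|_2^2$, and has variance at most $C\|f-f_0\|_2^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$D^2:=\|s(\hat\mu;\tilde\theta)-s(\mu;\theta_0)\|_2^2\le C\,\mathbf s\log(dn)/n.$$

**Step 2.** The Jacobian of $u\mapsto X's(u;\theta_0)$ is an average of covariance matrices and is uniformly positive definite on the convex set $\mathcal Z$. Hence $\|\hat\mu-\mu\|_2\le C(D+|\tilde\theta-\theta_0|)$.

The matrix $A(\mu;\theta_0)$ annihilates $s(\mu;\theta_0)$ and its first derivatives in the taste. A second-order expansion therefore gives

$$O(D)=\mathbb E[A(\mu;\theta_0)s(\hat\mu;\tilde\theta)]=\mathbb E[(A\,\partial_\theta s)(\mu;\theta_0)](\tilde\theta-\theta_0)+O\big(\|\hat\mu-\mu\|_2^2+|\tilde\theta-\theta_0|^2\big).$$

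The matrix on the right has a bounded inverse, as in (A.5). So $|\tilde\theta-\theta_0|\le CD+Cr|\tilde\theta-\theta_0|$. For small $r$, this gives $\|\hat\mu-\mu\|_2\le CD$.

**Step 3.** Let $\tilde e:=(\hat\Pi-\Pi)L$. By Assumption 5,

$$\min(|\tilde e|,1/C_L)\le|\hat\mu-\mu|\le|\tilde e|,\qquad\|\tilde e\|_k\le C\|\tilde e\|_2.$$

Since $k>2$, Hölder's inequality gives $\mathbb P(|\tilde e|\ge\|\tilde e\|_2/2)\ge c$. Thus $\min(\|\tilde e\|_2,1/C_L)\le CD$. As $D\to0$, we conclude that $\|\hat\mu-\mu\|_k\le CD$.

The integrand of $\mathcal I$ is Lipschitz, so the law of $\hat\mu(L)$ eventually satisfies Assumption 3 with $\kappa/2$. Theorems 2 and 3 now apply conditionally on the first half. ∎

### A.5 Proof of Theorem 4

I use Le Cam's inequality. Suppose that two mixtures of processes are at total variation distance at most $1/2$, and that the target takes two values at distance $\ell$ from each other on them. Then any estimator errs by at least $\ell/2$ with probability at least $1/4$ under some component. It suffices to treat the two terms of each rate separately.

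The set $\mathcal Q$ is open under weak convergence. So we may fix $\pi\in\mathcal Q$ that is supported in the interior of $\mathcal Z$ and has a nonzero absolutely continuous part.

**Step 1: the term $n^{-1/2}$.** Let $\mu(L)=Z$, set the remaining demographics to zero, and take $t=cn^{-1/2}$. For $\Sigma$, compare $\Sigma^\circ$ with $\Sigma^\circ+tI$.

For $\mathcal E_j$, keep $\theta^\circ$ and let $f:=M_j-(1-\mathcal E_j)s_j$, so that $\int f\,d\pi=0$. Compare $\pi$ with $(1+tf)\pi$. The analytic function $f$ is not identically zero, because $M_j/s_j\to0$ along a ray. By (2.1), $\mathcal E_j$ changes by at least $t\int f^2d\pi\ge ct$.

In both comparisons the chi-squared divergence per observation is $O(t^2)$, so Le Cam's inequality applies for small $c$.

In the remaining steps, let $\eta:=c_1\varepsilon$ with $c_1$ as in Lemma 4. By that lemma, it suffices to construct matched pairs whose targets differ by the required amount. I use the measures $\lambda$, $\lambda_a$ and $\lambda[b]$ of Lemma 3. The shifts $u^0,u^1$ are zero unless stated otherwise.

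**Step 2: elasticities when $\Sigma^\circ\ne0$.** For $\Delta\in\mathbb D$ and coefficients $b(z)$, consider the operator

$$\mathcal A_z:=\Delta'\partial_\delta+\sum_{1\le|a|\le k}b_a(z)\,\partial^a/a!,$$

evaluated at $(z,\theta^\circ)$. By Theorem 1(4), there are an interior point $z_0\in\mathcal Z$, a vector $\Delta$ and coefficients $b(z_0)$ such that $\mathcal A_{z_0}s=0$ and $\mathcal A_{z_0}M_j=1$. No term with $a=0$ appears, because the entries of $s$ sum to one and those of its derivatives sum to zero.

By regularity, $b$ extends to a bounded measurable function with $\mathcal A_zs=0$ on all of $\mathcal Z$. Adding a small atom at $z_0$ to $\pi$ if necessary, we have $\Gamma:=\int\mathcal A_zM_j\,d\pi\ne0$.

Let $t:=c_2\eta^k$, and set

$$\theta^0=\theta^\circ,\quad\lambda_z^0=\lambda;\qquad\theta^1=(\delta^\circ+t\Delta,\Sigma^\circ),\quad\lambda_z^1=\lambda+\lambda[tb(z)+\tilde b(z)].$$

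For $f\in\{s,M_j\}$ and any $\tilde b=O(t\eta)$, (B.1) gives

$$\int f(z+\eta w;\theta^1)\,d\lambda_z^1-\int f(z+\eta w;\theta^0)\,d\lambda_z^0=t\,\mathcal A_zf+O(t\eta). \tag{A.6}$$

For $f=s$ and $\tilde b=0$, the left side is $O(t\eta)$ and its entries sum to zero. Lemma 3 supplies $\tilde b=O(t\eta)$ that makes it exactly zero.

The total variation norm of $\lambda_z^1-\lambda$ is $O(c_2)$. For small $c_2$, $\lambda_z^1$ is therefore a probability measure with $\lambda_z^1\ge\lambda/2$, and the pair is matched. Market shares agree, while by (A.6) $\mathbb EM_j$ differs by $t\Gamma+O(t\eta)$. By (2.1), the elasticities differ by at least $c\varepsilon^k$.

**Step 3: the covariance when $\Sigma^\circ\ne0$.** Let $\theta^0=(\delta^\circ,\Sigma^\circ+\eta^2I)$, and let $\lambda_z^0$ be the point mass at zero. Let $\theta^1=\theta^\circ$. Since $\lambda$ matches the Gaussian moments through order $k$,

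$$s(z;\theta^0)=\mathbb E\,s(z+\eta\nu;\theta^\circ)=\int s(z+\eta w;\theta^\circ)\,d\lambda+O(\eta^{k+1}).$$

By Lemma 3, the error is removed by $\lambda_z^1=\lambda+\lambda[\tilde b(z)]$ with $\tilde b=O(\eta^{k+1})$. This is a probability measure for small $\eta$. The pair is matched, and the covariances differ by $\eta^2I$.

**Step 4: both targets when $\Sigma^\circ=0$.** Let $\tau:=c_3\eta$ and $\theta^0=(\delta^\circ,\tau I)$, and let $\lambda_z^0$ be the point mass at zero. I construct a plain logit that matches it. Define

$$\Lambda(y):=\int e^{y'w}d\lambda(w),\qquad q_z(y):=\Lambda(y)\Big(\frac{s_0(z+c_3y;\theta^0)}{s_0(z;\theta^0)}-1\Big).$$

Then $q_z(0)=0$, and the derivatives of $q_z$ through order $k+1$ are $O(c_3)$ on the unit ball, uniformly in $z\in\mathcal Z$. The measure $\lambda+\sum_{1\le|a|\le k}\partial^aq_z(0)\lambda_a$ has moment generating function $\Lambda(y)+q_z(y)+O(|y|^{k+1})$.

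At the points $y=\eta x_l$ the error is $O(\eta^{k+1})$. By the second case of Lemma 3, it is removed by a correction of total variation norm $O(\eta)$. For small $c_3$ and $\eta$, we obtain a probability measure $\varrho_z$ with

$$\int e^{\eta x_l'w}\,d\varrho_z(w)=\Lambda(\eta x_l)\,\frac{s_0(z+\tau x_l;\theta^0)}{s_0(z;\theta^0)},\qquad l=0,\dots,J. \tag{A.7}$$

Now put

$$\tilde\delta_l:=\delta_l^\circ+\tau|x_l|^2/2-\log\Lambda(\eta x_l),\qquad d\lambda_z^1(w)\propto\Big(\sum_{l=0}^Je^{\tilde\delta_l+x_l'(z+\eta w)}\Big)d\varrho_z(w).$$

The tilt cancels the logit denominator. By (A.7) and (4.1), up to factors that do not depend on $l$,

$$\int\psi_l\big(\tilde\delta+X(z+\eta w)\big)\,d\lambda_z^1\ \propto\ e^{\tilde\delta_l+x_l'z}\int e^{\eta x_l'w}d\varrho_z\ \propto\ s_l(z;\theta^0).$$

The first and last expressions both sum to one over $l$, so they are equal. Write $\tilde\delta=\delta^1+Xu^1$ with $\delta^1\in\mathbb D$. Then $|u^1|+|\delta^1-\delta^\circ|=O(\eta)$, and $\theta^1=(\delta^1,0)$ with shift $u^1$ completes a matched pair.

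Under both hypotheses, the individual logit probability $\psi_j$ has the same conditional mean given $Z$. Its conditional variance is $\tau|\nabla s_j(Z;\theta^\circ)|^2+O(\tau^{3/2})$ under hypothesis $0$, and $O(\eta^2)$ under hypothesis $1$. The gradient $\nabla s_j=s_j(x_j-\bar x)$ vanishes at no more than one point, because $\bar x$ is injective. Hence $\mathbb EM_j$, and with it $\mathcal E_j$, differs by at least $c\varepsilon$ for small $\varepsilon_0$.

The covariances differ by $c_1c_3\varepsilon I$. The statement about tests follows from the total variation bound in Lemma 4, because every component of mixture $1$ has $\Sigma_0=0$. ∎

### A.6 Proof of Corollary 2

Apply Steps 1 and 2 of Appendix A.5 with sparsity $2K+1$ and $\varepsilon^2=\log d/n$. Then $B=1$ in Lemma 4. Because $k\ge3$ and $\mathbf s$ is fixed, the resulting bound has the same order as the rate in Corollary 1. It remains to verify Assumption 5 for these processes.

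Its first two conditions hold because $\pi$ is supported in the interior of $\mathcal Z$, $\mathcal Q$ is open, and $\varepsilon\to0$. For the third, drop the coordinates that are identically zero and write $b'L=b_0+b_Z'Z+b_W'W$.

Given $Z$, the blocks of $W$ are independent, and their laws dominate $\lambda/2$. Hence $\|b'L\|_2^2\ge\mathbb E\operatorname{Var}(b'L\mid Z)\ge c|b_W|^2$. Since $b$ has a bounded number of nonzero entries, $\|b_W'W\|_\infty\le C\|b'L\|_2$, and so $\|b_0+b_Z'Z\|_2\le C\|b'L\|_2$. The $L^k$- and $L^2$-norms are equivalent on the finite-dimensional space of affine functions of $Z$. This gives the third condition, with a constant that may depend on the fixed $\mathbf s$. ∎

## B Auxiliary Results

**Lemma 1 (Generic Products).** *Under Assumption 1:*

1. *For every $q$, the matrix $[x_j^a]_{0\le j\le J,\,|a|\le q}$ has rank $\min\{J+1,\binom{K+q}{K}\}$.*
2. *If the forms of degree $p\geq1$ make up a space of dimension $N$, a nonzero form of degree $p$ vanishes at fewer than $N$ of $x_1,\dots,x_J$. In particular, any $K$ of these points form a basis.*
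3. *For every nonempty proper subset $\mathcal J\subset\{0,\dots,m\}$, $\det[(x_j^a)_{|a|<k},1\{j\in\mathcal J\}]_{j=0}^m\ne0$.*

*Proof.* Each claim says that certain determinants are nonzero. These are integer polynomials in the entries of $X$, so it suffices to find, for each, one real configuration at which it is nonzero. In parts 1 and 3 we may ignore the constraint $x_0=0$, because the polynomial spaces are invariant under translation.

For any $N$-dimensional space of functions, there are $N$ points on which evaluation is a bijection. This proves parts 1 and 2.

For part 3, remove one index so that both $\mathcal J$ and its complement remain represented. This is possible because $m+1\ge3$. Place the other $m$ points so that interpolation in degree less than $k$ is unique. The interpolant of $1\{j\in\mathcal J\}$ on them is not constant. Place the last point where this interpolant differs from the prescribed value. ∎

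**Lemma 2 (Gaussian Expansion).** *Let $F$ have bounded derivatives of all orders, and let $f(u;\Sigma):=\mathbb EF(u+\Sigma^{1/2}\nu)$. Then $\partial f/\partial\Sigma_a=\partial^af/a!$ for $|a|=2$, and all derivatives of $f$ extend boundedly and continuously to $\Sigma\succeq0$. Define $H_a$ by*

$$\exp(y'e+y'Vy/2)=\sum_aH_a(e,V)\,y^a/a!,$$

*so that $H_a(e,V)=e^a+V_a$ when $|a|=2$. If $\Sigma\succeq0$, $\Sigma+V\succeq0$ and $|V|\le1$, then*

$$f(z+e;\Sigma+V)=\sum_{|a|<k}H_a(e,V)\frac{\partial^af(z;\Sigma)}{a!}+O(|e|^k+|V|^{k/2}).$$

*Proof.* For positive definite $\Sigma$, the first claim is the heat equation for the Gaussian density. Iterating it expresses each derivative of $f$ as a Gaussian average of a derivative of $F$. This gives the extension to the closed cone.

Let $\phi(t):=f(z+te;\Sigma+t^2V)$ for $t\in[0,1]$. Define the commuting operators $D_1:=e'\nabla$ and $D_2:=\frac12\operatorname{tr}(V\nabla^2)$. Then $\phi'=(D_1+2tD_2)f$, and by induction

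$$\frac{\phi^{(q)}(t)}{q!}=\sum_{i+2l=q}\frac{(D_1+2tD_2)^iD_2^l}{i!\,l!}\,f(z+te;\Sigma+t^2V).$$

At $t=0$, this equals $\sum_{|a|=q}H_a\partial^af/a!$. For $q=k$, it is $O((|e|+|V|^{1/2})^k)$ on $[0,1]$. Taylor's theorem completes the proof. ∎

For the next lemma, let $\lambda$ be the product Gauss–Hermite rule for $N(0,I_K)$ with $k+1$ nodes per axis. It is a probability measure with positive weights on a finite grid $\mathcal W$, and it matches the Gaussian moments through order $k$. The monomials of degree at most $k$ are linearly independent on $\mathcal W$. So there are signed measures $\lambda_a$ on $\mathcal W$ with $\int w^{a'}d\lambda_a=1\{a=a'\}$ for $|a|,|a'|\le k$. For $\eta\in(0,1]$, put

$$\lambda[b]:=\sum_{1\le|a|\le k}b_a\eta^{-|a|}\lambda_a.$$

**Lemma 3 (Moment Matching).** *The measure $\lambda[b]$ has mass zero and total variation norm $O(|b|\eta^{-k})$. For smooth $f$, uniformly over $z$ in compact sets,*

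$$\int f(z+\eta w)\,d\lambda[b]=\sum_{1\le|a|\le k}b_a\frac{\partial^af(z)}{a!}+O(\eta|b|). \tag{B.1}$$

*For small $\eta$, the linear map from $b$ to the left side has a uniformly bounded right inverse, measurable in $z$, in each of two cases:*

1. *$f=s(\cdot;\theta)$, with $z\in\mathcal Z$ and $\theta$ close to $\theta^\circ$, as a map onto the vectors whose entries sum to zero;*
2. *$f(u)=(e^{x_l'u})_{l=1}^J$, with $z=0$, as a map onto $\mathbb R^J$.*

*Proof.* The first statement is immediate, and (B.1) is Taylor's theorem. The leading term of (B.1) is onto the stated space, by regularity in the first case and by Lemma 1(1) in the second. By compactness, its $J$-th singular value is bounded away from zero. The exact map takes values in the same $J$-dimensional space and is a small perturbation of the leading term. Its minimum-norm right inverse has the stated properties. ∎

A *matched pair* consists, for $h=0,1$, of a parameter $\theta^h\in\Theta_r$, a shift $u^h=O(\eta)$, and probability measures $\lambda_z^h$ on $\mathcal W\cup\{0\}$ that are measurable in $z$. The requirement is that

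$$p(z):=\int s(z+u^h+\eta w;\theta^h)\,d\lambda_z^h(w)$$

is the same for both $h$, for every $z\in\mathcal Z$.

**Lemma 4 (Hiding Tastes among Demographics).** *Let $(\mathbf s,d,\varepsilon)$ be as in Theorem 4, let $\pi\in\mathcal Q$, and let $\eta=c_1\varepsilon$ with $c_1$ small enough. For a matched pair, there are two mixtures of $n$-sample laws from $\mathcal P_{\mathbf s,d}(\varepsilon)$ at total variation distance at most $2d^{-1/16}$. Under every component of mixture $h$, the parameter is $\theta^h$, $Z\sim\pi$, and $(e-u^h)/\eta$ has conditional law $\lambda_Z^h$.*

*Proof.* Let $B:=\lfloor(\mathbf s-K-1)/K\rfloor$ and $N:=\lfloor(d-K-1)/(2BK)\rfloor$. Then $\mathbf s/(6K)\le B\le\mathbf s$ and $N\ge d/(4\mathbf s)$.

Each consumer draws $Z\sim\pi$ and an independent cell label $Q$, uniform on $\{1,\dots,B\}$. Given these, she draws independent vectors $W_l^h\sim\lambda_Z^h$ for $h=0,1$ and $l=1,\dots,N$. Her demographics are

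$$L=\Big(1,\ Z,\ \big(1\{Q=b\}W_l^h\big)_{b,h,l}\Big),$$

padded with zeros to length $d$. Their distribution is the same under both hypotheses.

Under hypothesis $h$, indices $l_1,\dots,l_B$ are drawn once, independently and uniformly from $\{1,\dots,N\}$, and

$$\mu(L)=Z+u^h+\eta\sum_b1\{Q=b\}W_{l_b}^h.$$

This function is linear in $L$ and uses at most $1+K+BK\le\mathbf s$ coordinates. For small $c_1$ it satisfies $|e|\le\varepsilon$. Every component thus has the stated properties.

Let $\mathbb P_*$ be the sampling law with the same demographics and with $Y$ drawn from $p(Z)$. Revealing the cell labels can only increase total variation distances, so condition on them. Both mixture $h$ and $\mathbb P_*$ are then products over cells. In a cell with $n_b$ consumers, their likelihood ratio is

$$\frac1N\sum_{l=1}^N\prod_i\ell_{il},\qquad\ell_{il}:=\frac{Y_i's(Z_i+u^h+\eta W_{il}^h;\theta^h)}{Y_i'p(Z_i)}.$$

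Under $\mathbb P_*$ and given all $(Z_i,Y_i)$, the $\ell_{il}$ are independent with mean one. Also $|\ell_{il}-1|\le C\eta$, because $s$ is Lipschitz and $p$ is bounded away from zero. The variance of the likelihood ratio is therefore at most $N^{-1}(1+C\eta^2)^{n_b}$.

The total variation distance in a cell is at most half the square root of this variance. Summing over cells and averaging over $n_b\sim\text{Binomial}(n,1/B)$, the distance from mixture $h$ to $\mathbb P_*$ is at most

$$\frac{B}{2\sqrt N}\exp\Big(\frac{Cn\eta^2}{B}\Big)\le\frac{\mathbf s^{3/2}}{\sqrt d}\exp(Cc_1^2\log d)\le d^{-1/8+Cc_1^2}.$$

For small $c_1$, this is at most $d^{-1/16}$. The triangle inequality completes the proof. ∎
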